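# The sharp relative error threshold for variational inequalities and fixed point problems with uniformly continuous monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine when a monotone variational inequality can be solved by a convergent method if the operator is evaluated with an error of at most $\theta$ times the residual. For uniformly continuous operators in a Hilbert space of dimension at least two, a method that converges strongly on all solvable problems exists if and only if $\theta<1/\sqrt2$. In finite dimension at least two, the same threshold holds when the solution must also be a fixed point of a quasi-nonexpansive mapping $S$ with $I-S$ demiclosed at zero, whereas locally Hölder operators allow every $\theta<1$. In a separable infinite-dimensional space this common solution problem tolerates no error. For every $\theta>0$, no method converges even weakly on all solvable problems with an affine monotone operator and $S$ the projection onto a fixed half-space. Both impossibility results cover randomized methods.

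**Keywords** Monotone operator · Relative error · Halpern method · Quasi-nonexpansive mapping · Strong convergence · Hilbert spaces

**Mathematics Subject Classification** 47H05 · 47H09 · 47J25 · 65K15

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $A:C\to H$ is monotone. The variational inequality VI$(A,C)$ asks for $x\in C$ such that
$$\langle Ax,y-x\rangle\ge0\qquad\forall y\in C.\tag{1.1}$$
Its solution set is denoted by $\Gamma$. With $N_C$ the normal cone of $C$, put
$$T:=A+N_C,\qquad \operatorname{res}(x):=\operatorname{dist}(0,Tx).$$

A mapping $S:C\to C$ with fixed point set $F(S)\neq\emptyset$ is *quasi-nonexpansive* if $\|Sx-p\|\le\|x-p\|$ for all $x\in C$ and $p\in F(S)$. The mapping $I-S$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $Sx=x$. We always assume that $S$ has both properties. Points of $F(S)\cap\Gamma$ are called *common solutions*.

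The extragradient method of Korpelevich [8] solves (1.1) for Lipschitz operators. Kraikaew and Saejung [9] combined a variant of it with Halpern's iteration [5] and obtained strong convergence to a common solution when the Lipschitz constant is known. Using a line search of the kind introduced by Iusem and Svaiter [6], Shehu and Iyiola removed the Lipschitz condition.

**Theorem 1.1** ([15, Theorems 3.3 and 3.6]) *Let $A:C\to C$ be monotone and uniformly continuous on bounded sets, and let $F(S)\cap\Gamma\ne\emptyset$. With suitable parameters, which do not depend on $A$, the two Halpern type double projection methods of [15] converge strongly to $P_{F(S)\cap\Gamma}x_1$.*

These methods need no modulus of continuity, but they use exact values of $A$. Shehu and Iyiola end their paper by proposing the design of inexact and perturbed methods for the same problems. We decide when such methods exist under relative errors.

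Fix a known $\theta\in[0,1)$. A query at $x\in C$ returns an *answer* $g$, about which we know only that
$$\|g-Ax\|\le\theta\operatorname{res}(x).\tag{1.2}$$
For $C=H$ this is the usual model $\|g-Ax\|\le\theta\|Ax\|$; see [12]. For general $C$ it includes all errors bounded by $\theta\|x-P_C(x-Ax)\|$.

A *method* is any rule that chooses the next iterate and the next query from the previous answers. It may use $C$, $S$ and $\theta$ freely, and its memory and computations are unrestricted. A *randomized* method also depends measurably on a random seed. Convergence is required for every choice of answers satisfying (1.2), almost surely in the randomized case. Our results are summarized as follows.

**Theorem 1.2** *Let $\dim H\ge2$ and $0\le\theta<1$.*

(i) *A method that converges strongly to a solution of every solvable problem (1.1) with $A$ uniformly continuous on $C$ exists if and only if $\theta<1/\sqrt2$. If $H$ is separable, the same is true for the class of all continuous monotone operators.*

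(ii) *If $\dim H<\infty$, a method that converges to a common solution whenever one exists and $A$ is continuous exists if and only if $\theta<1/\sqrt2$. For locally Hölder operators, with unknown exponent and constant, such a method exists for every $\theta<1$.*

(iii) *Let $H$ be separable and infinite-dimensional, let $C=H$ and $\theta>0$, and let $S$ be the projection onto a closed half-space. No method converges weakly to a common solution for all affine, monotone, 1-Lipschitz operators that have one.*

Thus the passage from Lipschitz to uniformly continuous operators, which preserves convergence under exact evaluation, loses precisely the error levels $[1/\sqrt2,1)$ in finite dimension at least two. In infinite dimension, Theorem 1.1 has no counterpart at any positive error level. We also give additional hypotheses that restore it.

The closest earlier results are of a different kind. Rockafellar [14] allows summable errors. Solodov and Svaiter [16] obtain strong convergence with relative errors in the proximal equation, but their method uses an exact element of the graph of the operator; see [1] for a recent development. For (1.2) with $C=H$, Vasin et al. [18] prove convergence of the extragradient method for $L$-Lipschitz, $\mu$-quasi-strongly monotone operators when $\theta$ is below a bound of order $\sqrt{\mu/L}$. Every $\theta<1$ is known to be admissible for reducing the value of a smooth convex function [17]. Our negative results are related in spirit to Bakushinskii's theorem [2], which concerns ill-posed equations with an unknown noise level. Here the level is known, and the errors vanish at solutions.

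Section 2 collects auxiliary facts. Section 3 contains two methods and two impossibility theorems. Examples are given in Section 4 and final remarks in Section 5.

## 2 Preliminaries

The set $F(S)$ is closed and convex. We use the following standard facts; see [3], and [13] for the maximality in (i).

**Lemma 2.1**

(i) *If $A$ is continuous, then $T$ is maximal monotone, $I+\lambda T$ is onto for every $\lambda>0$, and $\Gamma=\{p\in C:\langle Ax,p-x\rangle\le0\ \ \forall x\in C\}$.*

(ii) *If $D\subset D'$ are nonempty, closed and convex, then $\|P_Dx-P_{D'}x\|^2\le\operatorname{dist}(x,D)^2-\operatorname{dist}(x,D')^2$.*

(iii) *For such a set $D$, the function $\frac12(\|u\|^2-\operatorname{dist}(u,D)^2)$ has gradient $P_Du$.*

(iv) *If all weak cluster points of $\{x_k\}$ lie in $D$ and $\limsup\|x_k-x_1\|\le\operatorname{dist}(x_1,D)$, then $x_k\to P_Dx_1$.*

If $A$ is uniformly continuous on $C$, subdivision of segments shows that for every $\delta>0$ there is $L_\delta>0$ with
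$$\|Ax-Ay\|\le\delta+L_\delta\|x-y\|\qquad\forall x,y\in C.\tag{2.1}$$

A pair $(y,\tilde v)\in C\times H$ is a *sample* if $\|\tilde v-v\|\le\theta\|v\|$ for some $v\in Ty$. If $g$ is an answer at $y$ and $\nu\in N_Cy$, then $(y,g+\nu)$ is a sample, with $v=Ay+\nu$. Every sample satisfies
$$\|\tilde v-(1-\theta^2)v\|\le\theta\|\tilde v\|,\tag{2.2}$$
because the difference of the squares of the two sides is $(1-\theta^2)(\|\tilde v-v\|^2-\theta^2\|v\|^2)$.

**Lemma 2.2** *Let $A$ be continuous, and let $(y_k,\tilde v_k)$ be samples with $\{y_k\}$ bounded and $\tilde v_k\to0$. Then $\bigcap_j\overline{\operatorname{conv}}\{y_k:k\ge j\}\subset\Gamma$. In particular, every weak cluster point of $\{y_k\}$ lies in $\Gamma$.*

*Proof* Since $\theta<1$, the corresponding $v_k\in Ty_k$ tend to zero. For $x\in C$, monotonicity gives $\langle Ax,y_k-x\rangle\le\langle v_k,y_k-x\rangle\to0$. Hence $\langle Ax,p-x\rangle\le0$ for every $p$ in the intersection, and Lemma 2.1(i) applies. □

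For $0<\alpha<1$ define $w_j$ and $c_j$ by
$$(1-s)^\alpha=1-\sum_{j\ge1}w_js^j,\qquad(1-s)^{-\alpha}=\sum_{j\ge0}c_js^j .$$
These are the weights of discrete fractional calculus [10]. They are positive and $\sum w_j=1$. Dividing both series by $1-s$ gives
$$\beta_n:=1-\sum_{j=1}^{n-1}w_j=\prod_{j=1}^{n-1}\Big(1-\frac\alpha j\Big)\le n^{-\alpha},\qquad\sum_{j=0}^{n-1}c_j=\prod_{j=1}^{n-1}\Big(1+\frac\alpha j\Big)\le(en)^\alpha.\tag{2.3}$$
The next lemma combines a multiplier inequality of Zames–Falb type [19] with an estimate of the kind proved by Kato [7] for fractional powers.

**Lemma 2.3** *Let $0<\alpha\le1/48$, $p\in\Gamma$ and $v_n\in Ty_n$ for $1\le n\le N$. Put $\eta_n:=y_n-p-\sum_{j=1}^{n-1}w_j(y_{n-j}-p)$. Then $\langle\eta,v\rangle\ge-2\alpha\|\eta\|\|v\|$ in $H^N$.*

*Proof* Put $\xi_n:=y_n-p$ and extend $\xi,v,\eta$ by zero to $\mathbb Z$. On $\ell^2(\mathbb Z;H)$ define $(K\xi)_n:=\xi_n-\sum_{j\ge1}w_j\xi_{n-j}$. Since $0\in Tp$ and $T$ is monotone,
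$$\langle(K+K^*)\xi,v\rangle=\sum_{j\ge1}w_j\sum_{n\in\mathbb Z}\langle\xi_n-\xi_{n-j},v_n-v_{n-j}\rangle\ge0 .$$
The Fourier multiplier $(1-e^{i\omega})^\alpha$ of $K$ has argument in $[-\pi\alpha/2,\pi\alpha/2]$. By Parseval's identity,
$$\|K^*\xi\|=\|K\xi\|,\qquad\tfrac12\|(K-K^*)\xi\|\le\sin\tfrac{\pi\alpha}2\,\|K\xi\|,\qquad\langle K\xi,K^*\xi\rangle\ge\cos(\pi\alpha)\|K\xi\|^2 .$$
Now $K\xi$ and $\eta$ agree for $n\le N$, while $K^*\xi$ vanishes for $n>N$. Thus $\langle K\xi,K^*\xi\rangle=\langle\eta,K^*\xi\rangle$, which gives $\cos(\pi\alpha)\|K\xi\|\le\|\eta\|$. Therefore
$$\langle\eta,v\rangle=\langle K\xi,v\rangle\ge\tfrac12\langle(K-K^*)\xi,v\rangle\ge-\frac{\sin(\pi\alpha/2)}{\cos\pi\alpha}\|\eta\|\|v\|\ge-2\alpha\|\eta\|\|v\|.\qquad\square$$

## 3 Main results

### 3.1 The first method: variational inequalities

Let $\Gamma\ne\emptyset$ and $\theta<1/\sqrt2$. Set
$$\kappa:=1-2\theta^2,\qquad\tau:=\frac{1-\sqrt2\,\theta}2,\qquad\alpha:=\frac\kappa{48},\qquad M:=\frac{300}\kappa .$$
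A sample $(y,\tilde v)$ will be compared with a direction $d$ through the test
$$2\|d-\tilde v\|^2\le\|\tilde v\|^2+\varepsilon^2.\tag{3.1}$$
This test involves only observed quantities. It nevertheless controls the unknown vector $v$, whatever the modulus of continuity of $A$.

**Lemma 3.1** *If a sample satisfies (3.1), then*
$$\kappa\|v\|^2\le4\langle v,d\rangle+2\varepsilon^2,\qquad\|d\|\le3\|v\|+\varepsilon.\tag{3.2}$$

*Proof* Inequality (3.1) is equivalent to $\|\tilde v-2d\|^2\le2\|d\|^2+\varepsilon^2$. Hence
$$\|v-2d\|^2\le2\|v-\tilde v\|^2+2\|\tilde v-2d\|^2\le2\theta^2\|v\|^2+4\|d\|^2+2\varepsilon^2,$$
which is the first assertion. The second follows from $\|d\|\le(1+1/\sqrt2)\|\tilde v\|+\varepsilon$ and $\|\tilde v\|\le(1+\theta)\|v\|$. □

The following procedure replaces the Armijo search. It adjusts the direction of a step of given size.

**Algorithm 3.1** (search; input $z\in C$, $h>0$, $\varepsilon>0$)

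1. Set $u:=0$ and $\Sigma:=0$.
2. Compute $y:=P_C(z-hu)$ and obtain an answer $g$ at $y$. Denote the first such answer by $g_0$. Put $d:=(z-y)/h$ and $\tilde v:=g+d-u$.
3. If (3.1) holds, return $(y,\tilde v)$.
4. Add $\|u-g\|^2$ to $\Sigma$. If $\tau^2\Sigma>12\|g_0\|^2$, stop and report failure.
5. Set $u\leftarrow u-\tau(u-g)$ and go to 2.

Since $d-u\in N_Cy$, the pair $(y,\tilde v)$ is a sample, with $v=Ay+d-u$.

**Lemma 3.2** *Algorithm 3.1 stops after finitely many steps. If $A$ is uniformly continuous on $C$, then for every $\varepsilon>0$ there is $h_0>0$, independent of $z$, such that it never reports failure when $h\le h_0$.*

*Proof* Write $q:=u-g=d-\tilde v$. When the test is not satisfied,
$$\varepsilon<\sqrt2\|q\|,\qquad\|\tilde v\|<\sqrt2\|q\|,\qquad\|d\|\le3\|q\|.\tag{3.3}$$
Thus $\Sigma$ increases by more than $\varepsilon^2/2$, which proves the first assertion.

Take $\delta:=\tau\varepsilon/3$ in (2.1), and let $h\le h_0:=\tau/(6L_\delta)$. The set $D:=(z-C)/h$ contains $0$, and $d=P_Du$. The function
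$$\varphi(u):=\frac{\theta^2}2\big(\|u\|^2-\operatorname{dist}(u,D)^2\big)+\frac{1-\theta^2}2\|u-Az\|^2$$
is nonnegative. By Lemma 2.1(iii) it has the 1-Lipschitz gradient
$$\nabla\varphi(u)=\theta^2d+(1-\theta^2)(u-Az)=q+\big(\tilde v-(1-\theta^2)v\big)+(1-\theta^2)(Ay-Az).$$
At an unsuccessful trial, (2.1), (2.2) and (3.3) give
$$\|\nabla\varphi(u)-q\|\le\theta\|\tilde v\|+\delta+L_\delta h\|d\|\le(\sqrt2\,\theta+\tau)\|q\|=(1-\tau)\|q\|.$$
Hence $\langle\nabla\varphi(u),q\rangle\ge\tau\|q\|^2$, and so $\varphi(u-\tau q)\le\varphi(u)-\frac12\tau^2\|q\|^2$. Summing over the trials gives $\tau^2\Sigma\le2\varphi(0)\le\|Az\|^2$.

The first query is at $z$, so $\|g_0\|\ge(1-\theta)\|Az\|$. Since $(1-\theta)^{-2}<12$, failure is never reported. □

For $a\in C$ and an integer $k\ge1$, a *$k$-probe from $a$* is a sample $(y,\tilde v)$ with
$$\|y-a\|+k\|\tilde v\|\le M\big(\operatorname{dist}(a,\Gamma)+1/k\big).\tag{3.4}$$
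We compute probes by a Halpern type iteration with anchor $a$ that averages over all earlier points.

**Algorithm 3.2** (probe; input $a\in C$, $k\ge1$)

1. Set $h:=1$ and $\varepsilon:=k^{-2}$.
2. Set $N:=\lceil(k/h)^{1/\alpha}\rceil$. For $n=1,\dots,N$ compute
$$z_n:=\beta_na+\sum_{j=1}^{n-1}w_jy_{n-j}\in C,$$
and let $(y_n,\tilde v_n)$ be the output of Algorithm 3.1 for $(z_n,h,\varepsilon)$. If failure is reported, halve $h$ and restart Step 2.
3. Return a pair $(y_n,\tilde v_n)$ that minimizes $\|y_n-a\|+k\|\tilde v_n\|$.

**Lemma 3.3** *A $k$-probe from $a$ can be found with finitely many queries, without knowledge of a modulus of continuity, in each of the following cases:*

(A1) *$A$ is uniformly continuous on $C$;*

(A2) *$A$ is continuous and $H$ is separable.*

*Proof* Put $p:=P_\Gamma a$, $R:=\|a-p\|$, $\Lambda:=(R+1/k)/\kappa$ and $\varepsilon:=k^{-2}$.

**Case (A1).** Algorithm 3.2 terminates by Lemma 3.2. Consider its last run. We use only that every search in this run passed the test (3.1), and not that $h\le h_0$.

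Put $d_n:=(z_n-y_n)/h$ and $f_n:=\beta_n(a-p)$. For a sequence of length $N$ write $|v|^2:=N^{-1}\sum_n\|v_n\|^2$. By (2.3),
$$|f|\le RN^{-\alpha}/\sqrt{1-2\alpha}\le2Rh/k .$$
The sequence $\eta$ of Lemma 2.3 equals $f-hd$. That lemma therefore gives
$$\frac1N\sum_n\langle d_n,v_n\rangle\le\Big(\frac{2|f|}h+2\alpha|d|\Big)|v|\le\Big(\frac{4R}k+2\alpha|d|\Big)|v| .$$
By (3.2), $|d|\le3|v|+\varepsilon$. Averaging the first inequality of (3.2) and using $24\alpha=\kappa/2$, we obtain
$$\frac\kappa2|v|^2\le\Big(\frac{16R}k+\frac\varepsilon6\Big)|v|+2\varepsilon^2 .$$
It follows that
$$|v|\le\frac{32R/k+3\varepsilon}\kappa\le\frac{32\Lambda}k,\qquad|d|\le\frac{97\Lambda}k,\qquad|\tilde v|\le\frac{64\Lambda}k .$$
Next, $y_n-a-\sum_{j<n}w_j(y_{n-j}-a)=-hd_n$, so $y_n-a=-h\sum_{j=0}^{n-1}c_jd_{n-j}$. Young's convolution inequality, (2.3) and $N\le2(k/h)^{1/\alpha}$ yield
$$|y-a|\le h(eN)^\alpha|d|\le2k|d|\le194\Lambda .$$
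The minimum in Step 3 is at most $|y-a|+k|\tilde v|\le258\Lambda$. This proves (3.4).

**Case (A2).** Let $w$ run through a dense sequence in $H$. Put $y:=P_Cw$, obtain an answer $g$ at $y$, and set $\tilde v:=g+w-y$ and $d:=(a-y)/k$. Stop when (3.1) holds. Here $v=Ay+w-y$.

By Lemma 2.1(i), $a=y^*+k(1-\theta^2)(Ay^*+\nu^*)$ for some $y^*\in C$ and $\nu^*\in N_Cy^*$. The continuous function $\zeta(w):=\|d-(1-\theta^2)v\|$ vanishes at $w=y^*+\nu^*$. By (2.2) and the Cauchy–Schwarz inequality,
$$\|d-\tilde v\|^2\le(\theta\|\tilde v\|+\zeta(w))^2\le\big(\theta^2+\zeta(w)^2/\varepsilon^2\big)\big(\|\tilde v\|^2+\varepsilon^2\big).$$
Thus (3.1) holds for all $w$ near $y^*+\nu^*$, and the procedure stops.

For its output, monotonicity gives $k\langle v,d\rangle\le\langle v,a-p\rangle\le R\|v\|$. By (3.2), $\|v\|\le4\Lambda/k$ and $\|y-a\|=k\|d\|\le13\Lambda$. Again (3.4) follows. □

The probes are combined as follows.

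**Algorithm 3.3**

1. Choose $x_1\in C$ and set $k:=1$.
2. For $j=1,\dots,k$, let $a_{j,k}$ be the projection of $x_1$ onto $\operatorname{conv}\{x_j,\dots,x_k\}$. Compute a $k$-probe $(y_{j,k},\tilde v_{j,k})$ from $a_{j,k}$.
3. Let $x_{k+1}$ be a point nearest to $x_1$ among $y_{1,k},\dots,y_{k,k}$.
4. Set $k\leftarrow k+1$ and go to 2.

**Theorem 3.4** *Let $\theta<1/\sqrt2$ and $\Gamma\ne\emptyset$, and assume (A1) or (A2). Then the sequence generated by Algorithm 3.3 converges strongly to a point of $\Gamma$.*

*Proof* Since $a_{1,k}=x_1$, (3.4) shows that $\{x_k\}$ is bounded. The anchors $a_{j,k}$ are then bounded, so $\max_j\|\tilde v_{j,k}\|\to0$. Put
$$D_j:=\overline{\operatorname{conv}}\{x_k:k\ge j\},\qquad D:=\bigcap_jD_j,\qquad p_j:=P_{D_j}x_1 .$$
Lemma 2.2 gives $D\subset\Gamma$.

The distances $\|p_j-x_1\|$ are nondecreasing and bounded. By Lemma 2.1(ii), $\{p_j\}$ converges to some $p$, and necessarily $p=P_Dx_1$. The same lemma shows that $a_{j,k}\to p_j$ as $k\to\infty$. For fixed $j$, Step 3 and (3.4) now give
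$$\limsup_k\|x_{k+1}-x_1\|\le\limsup_k\|y_{j,k}-x_1\|\le\|p_j-x_1\|+M\|p_j-p\|.$$
Letting $j\to\infty$, we get $\limsup\|x_k-x_1\|\le\|p-x_1\|$. All weak cluster points of $\{x_k\}$ lie in $D$, so $x_k\to p$ by Lemma 2.1(iv). □

### 3.2 The second method: common solutions

Let $F(S)\cap\Gamma\ne\emptyset$ and $z:=P_{F(S)\cap\Gamma}x_1$. The anchors are now prescribed in advance.

**Algorithm 3.4**

1. Choose $x_1\in C$ and nonempty finite sets $X_k\subset C$. Set $k:=1$.
2. Compute a $k$-probe from each $a\in X_k$.
3. Among these probes choose $(y,\tilde v)$ minimizing
$$\|y-x_1\|+\sqrt k\,\big(\|\tilde v\|+\|y-Sy\|\big),\tag{3.5}$$
and put $x_{k+1}:=y$.
4. Set $k\leftarrow k+1$ and go to 2.

**Theorem 3.5** *Let $\theta<1/\sqrt2$, and assume (A1) or (A2). Suppose that one of the following holds:*

(a) *$\sqrt k\operatorname{dist}(z,X_k)\to0$;*

(b) *$\operatorname{dist}(x,X_k)\to0$ for every $x\in C$, and $F(S)=C\cap F$ for a convex set $F$ whose interior meets $\Gamma$.*

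*Then the sequence generated by Algorithm 3.4 converges strongly to $z$.*

*Proof* Let $m_k$ be the minimum of (3.5). It suffices to show that
$$\limsup m_k\le\|z-x_1\|.\tag{3.6}$$
Indeed, $\{x_k\}$ is then bounded, the selected vectors $\tilde v$ tend to zero, and $x_k-Sx_k\to0$. By Lemma 2.2 and demiclosedness, all weak cluster points lie in $F(S)\cap\Gamma$. Lemma 2.1(iv) then gives $x_k\to z$.

**Case (a).** Let $(y_k,\tilde v_k)$ be the probe from a point of $X_k$ nearest to $z$. By (3.4), $\sqrt k\|y_k-z\|\to0$ and $\sqrt k\|\tilde v_k\|\to0$. Since $\|y_k-Sy_k\|\le2\|y_k-z\|$, (3.6) follows.

**Case (b).** Let $p\in\Gamma\cap\operatorname{int}F$, and take probes from points of $X_k$ that tend to $p$. Then $y_k\to p$ and $\sqrt k\|\tilde v_k\|\to0$, and $Sy_k=y_k$ for large $k$. Hence $\limsup m_k\le\|p-x_1\|$. For $0<s\le1$ the point $z+s(p-z)$ also lies in $\Gamma\cap\operatorname{int}F$. Applying the bound to it and letting $s\to0$ gives (3.6). □

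*Remark 3.6* Suppose that $z$ is known to lie in the union of given compact sets $K_1,K_2,\dots$. Condition (a) then holds if $X_k$ contains a $1/k$-net of $C\cap(K_1\cup\dots\cup K_k)$. In particular, (a) can always be arranged when $\dim H<\infty$. For separable $H$, condition (b) with $F=H$ covers $S=I$ and gives convergence to $P_\Gamma x_1$.

**Proposition 3.7** *Let $\dim H<\infty$ and $\theta<1$. There is a method that converges to $z$ for every locally Hölder monotone $A$ with $F(S)\cap\Gamma\neq\emptyset$.*

*Proof* Let $w$ range over a finite $2^{-k}$-net of the ball of radius $k$ about the origin. Minimize (3.5) over the samples $(y,g+w-y)$, where $y=P_Cw$ and $g$ is an answer at $y$.

For large $k$ some $w$ is within $2^{-k}$ of $z-Az$. Since $P_C(z-Az)=z$, this $w$ satisfies
$$\|y-z\|\le2^{-k},\qquad\|Ay+w-y\|\le\|Ay-Az\|+2^{1-k}.$$
Both bounds decay geometrically, so (3.6) holds. The deduction of convergence from (3.6) used only $\theta<1$. □

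### 3.3 The threshold cannot be improved

In this subsection and the next, $H$ is separable and $C=H$. We use diagonal constructions in the tradition of resisting oracles [11] and of lower bounds for the solvability complexity index [4].

An *oracle for $A$* is a Borel map $\tilde A$ with $\|\tilde Ax-Ax\|\le\theta\|Ax\|$ for all $x$. Fix a method, possibly randomized, and an enumerated countable dense set $\mathcal Q\subset H$. Each finite list of answers from $\mathcal Q$ determines a random next query. Enumerate these countably many random variables as $q_1,q_2,\dots$ and put
$$\mu:=\sum_i2^{-i}\operatorname{law}(q_i).$$

**Lemma 3.8** *Let $Z$ be a closed set with $\mu(Z)=0$, and let $\tilde A$ be a Borel map with $\tilde A(H\setminus Z)\subset\mathcal Q$. Suppose that the iterates produced from $\tilde A$ satisfy $\liminf\langle x_n,e\rangle>b$ almost surely, where $e\in H$ and $b\in\mathbb R$. Then for every $k$ there are $N\ge k$, a compact set $E\subset H\setminus Z$, and an event of probability at least $1-2^{-k}$ on which $\langle x_N,e\rangle>b$ for every answer map that agrees with $\tilde A$ on $E$.*

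*Proof* Almost surely no $q_i$ lies in $Z$. By induction, all queries then avoid $Z$ and all answers lie in $\mathcal Q$.

Choose $N\ge k$ such that $\langle x_N,e\rangle>b$ with probability at least $1-2^{-k-1}$. By inner regularity of Borel probability measures on $H$, some compact $E\subset H\setminus Z$ contains the first $N$ queries with probability at least $1-2^{-k-1}$. On that event, changing $\tilde A$ outside $E$ does not change $x_N$. □

**Theorem 3.9** *Let $\theta\ge1/\sqrt2$.*

(i) *If $H=\mathbb R^2$, no method, even a randomized one, converges to a zero of every uniformly continuous monotone operator that has a zero.*

(ii) *If $H$ is separable and infinite-dimensional, no such method converges strongly to the zero of every uniformly continuous monotone operator that has exactly one zero.*

*Proof* Suppose that such a method exists. Fix a unit vector $e_0$. The hyperplanes $\{\langle x,e_0\rangle=s\}$ are disjoint, so one of them, say $Z$, is $\mu$-null. For this $s$ write $r:=\langle x,e_0\rangle-s$.

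**Step 1: building blocks.** Put
$$\chi(u):=\min\{\max\{u,0\},2\},\qquad\ell_\rho(r):=\sqrt{r^2+\rho^2}-\rho,\qquad m(t):=t-P_{[-1,1]}t .$$
For a unit vector $e\perp e_0$, and with $t:=\langle x,e\rangle$, define
$$D_ex:=(1+t)e,\qquad W_{e,\rho}x:=D_ex+\chi\big(1+t+\ell_\rho(r)\big)\big(\ell_\rho'(r)e_0-e\big).$$
We allow $\rho=0$ only outside $Z$. As $\rho\to0$, $W_{e,\rho}\to W_{e,0}$ uniformly on compact subsets of $H\setminus Z$.

For $\rho>0$ the map $W_{e,\rho}$ is Lipschitz. To see that it is monotone, let $\Psi'=\chi$ and consider the function of augmented Lagrangian type
$$\Phi(t,r):=\Psi\big(1+t+\ell_\rho(r)\big)-\tfrac12(1+t)^2 .$$
It is convex in $r$ because $\Psi$ is convex and nondecreasing. It is concave in $t$ because $\chi$ is 1-Lipschitz. Hence its saddle operator $-\partial_t\Phi\,e+\partial_r\Phi\,e_0=W_{e,\rho}$ is monotone.

On $Z$ we have $W_{e,\rho}x=m(t)e$. Moreover,
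$$r\langle W_{e,\rho}x,e_0\rangle\ge0,\qquad|\langle W_{e,\rho}x,e\rangle-m(t)|\le|r|,\qquad\|W_{e,\rho}x-te\|\le4.\tag{3.7}$$

**Step 2: two operators with common answers.** Let $H=\mathbb R^2$. Fix a unit vector $e\perp e_0$ and put $e_k:=(-1)^ke$ for $k\ge1$. For numbers $0<\varepsilon_k\le2^{-k}$ and $\rho_k>0$, to be chosen below, define
$$G_kx:=re_0+\sum_{j<k}\varepsilon_jW_{e_j,\rho_j}x,\qquad A_k:=G_k+\varepsilon_kD_{e_k},\qquad A_k':=G_k+\varepsilon_kW_{e_k,0}.$$
The operator $A_k$ is monotone and Lipschitz. By (3.7) its zeros lie in $Z$, and its formula on $Z$ shows that it has exactly one zero, at which $\langle x,e_k\rangle=-1$.

Let $x\notin Z$, $t:=\langle x,e_k\rangle$ and $c:=\chi(1+t+|r|)$. The definitions and the first inequality of (3.7) give
$$\|A_k'x-A_kx\|=\sqrt2\,\varepsilon_kc,\qquad\|A_k'x\|\ge|\langle A_k'x,e_0\rangle|\ge|r|+\varepsilon_kc .$$
We also have
$$\|A_kx\|>\varepsilon_kc-|r|.\tag{3.8}$$
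If $t<-1$, this holds because $c\le|r|$. If $t\ge-1$, then $m(t)\ge0$ and $c\le1+t+|r|$. Since $m$ is odd, (3.7) then gives
$$\langle A_kx,e_k\rangle\ge\varepsilon_k(1+t)-|r|\sum_{j<k}\varepsilon_j\ge\varepsilon_kc-|r|\sum_{j\le k}\varepsilon_j ,$$
and (3.8) follows. Consequently,
$$\|A_k'x-A_kx\|<\frac1{\sqrt2}\big(\|A_kx\|+\|A_k'x\|\big)\qquad(x\notin Z).\tag{3.9}$$

Outside $Z$ both vectors are nonzero, and we define
$$B_kx:=\frac{\|A_k'x\|A_kx+\|A_kx\|A_k'x}{\|A_kx\|+\|A_k'x\|},\qquad\sigma_k(x):=\min_{v\in\{A_kx,\,A_k'x\}}\big(\theta\|v\|-\|B_kx-v\|\big).$$
By (3.9) and $\theta\ge1/\sqrt2$, the continuous function $\sigma_k$ is positive on $H\setminus Z$.

**Step 3: induction.** Say that $\tilde A$ *fits* a map $G$ on a set $E$ if
$$\inf_{x\in E}\big(\theta\|Gx\|-\|\tilde Ax-Gx\|\big)>0 .$$
This property survives sufficiently small uniform perturbations of $G$ on $E$.

Start with $E_0:=\emptyset$. Suppose that $E_{k-1}\subset H\setminus Z$ is compact and that $\tilde A_{k-1}$ fits $G_k$ on it. Choose $\varepsilon_k$ so small that $\tilde A_{k-1}$ also fits $A_k$ and $A_k'$ on $E_{k-1}$.

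Let $\tilde A_k$ equal $\tilde A_{k-1}$ on $E_{k-1}$ and $A_k$ on $Z$. At any other $x$, let $\tilde A_kx$ be the first element of $\mathcal Q$ at distance less than $\sigma_k(x)/2$ from $B_kx$. Then $\tilde A_k$ is an oracle for $A_k$, and it fits $A_k'$ on every compact subset of $H\setminus Z$.

With this oracle the method converges to the zero of $A_k$. Lemma 3.8 gives $N_k\ge k$ and a compact set $E_k$ with $E_{k-1}\subset E_k\subset H\setminus Z$ such that, with probability at least $1-2^{-k}$,
$$\langle x_{N_k},e_k\rangle<-\tfrac12\tag{3.10}$$
for every answer map that agrees with $\tilde A_k$ on $E_k$. Finally, $G_{k+1}\to A_k'$ uniformly on $E_k$ as $\rho_k\to0$. Choose $\rho_k$ so small that $\tilde A_k$ fits $G_{k+1}$ on $E_k$. This completes the induction.

**Step 4: the limit.** Let $A:=\lim G_k$. This operator is monotone and vanishes at $se_0$. By (3.7) it is an affine map plus a uniformly convergent series of bounded Lipschitz maps, so it is uniformly continuous.

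Let $\tilde A$ equal $\tilde A_k$ on each $E_k$ and $A$ elsewhere. On $E_k$ it fits every $G_j$ with $j>k$, so it is an oracle for $A$. By the Borel–Cantelli lemma, the run with $\tilde A$ almost surely satisfies (3.10) for all large $k$. Since $e_k=(-1)^ke$, its iterates do not converge. This proves (i).

**Step 5: proof of (ii).** Complete $e_0$ to an orthonormal basis $e_0,f_1,f_2,\dots$, and start from
$$G_1x:=re_0+\sum_{j\ge1}2^{-j}\langle x,f_j\rangle f_j .$$
At stage $k$ choose a large index $j_k>j_{k-1}$, and put $e_k:=f_{j_k}$ and $\varepsilon_k:=2^{-j_k}$. Obtain $A_k$, $A_k'$ and $G_{k+1}$ from $G_k$ by replacing its term $\varepsilon_k\langle x,e_k\rangle e_k$ with, respectively,
$$\varepsilon_kD_{e_k}x,\qquad\varepsilon_kW_{e_k,0}x,\qquad\varepsilon_k\big(W_{e_k,\rho_k}x+\rho_k\langle x,e_k\rangle e_k\big),$$
where $0<\rho_k\le1$.

The maps $A_k$ and $A_k'$ differ from $G_k$ by at most $4\varepsilon_k$. Since $\langle A_kx,e_k\rangle=\varepsilon_k(1+t)$, (3.8) and (3.9) remain valid. The operator $A_k$ has the unique zero $se_0-e_k$. Steps 3 and 4 therefore produce a uniformly continuous monotone $A$ and an oracle for which (3.10) holds almost surely for all large $k$.

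The only zero of $A$ is $se_0$, because $m(t)+\rho_kt$ vanishes only at $t=0$. Since the $e_k$ are orthonormal, (3.10) rules out strong convergence. □

Theorem 3.9(i) extends to every Hilbert space of dimension at least two. Compose the operators and oracles with the orthogonal projection onto a plane, and project the queries and iterates onto that plane. Together with Theorems 3.4 and 3.5, Remark 3.6 and Proposition 3.7, this proves parts (i) and (ii) of Theorem 1.2.

### 3.4 Common solutions in infinite dimension

Let $\mathcal A$ be the class of operators $Ax=Q(x-p)$ with $p\in H$ and $Q$ self-adjoint, $0\le Q\le I$. Let $\mathcal A_0$ be the subclass in which $I-Q$ has finite rank. The zero set of an operator in $\mathcal A_0$ can be enlarged at a small relative cost on any compact set that avoids it.

**Lemma 3.10** *Let $A\in\mathcal A_0$ have no zero in the compact set $E$. Let $f_m\rightharpoonup0$ be unit vectors, and let $0<\gamma<1$. For all large $m$, and every $u$ with $\|u-f_m\|\le\gamma/4$, there is $A'\in\mathcal A_0$ that vanishes on $A^{-1}(0)+\mathbb Ru$ and satisfies $\|A'x-Ax\|\le\gamma\|Ax\|$ on $E$.*

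*Proof* We have $\langle Qf_m,f_m\rangle\to1$, and the set $\{Ax/\|Ax\|:x\in E\}$ is compact. Hence, for large $m$ and all such $u$,
$$\|Q^{1/2}u\|\ge\tfrac12,\qquad|\langle Ax,u\rangle|\le\tfrac\gamma2\|Ax\|\quad(x\in E).$$
Put
$$A'x:=Ax-\frac{\langle Ax,u\rangle}{\langle Qu,u\rangle}Qu .$$
Its linear part is self-adjoint and annihilates $u$. By the Cauchy–Schwarz inequality it lies between $0$ and $Q$. Also, $A'$ vanishes wherever $A$ does. The estimate follows from $\|Qu\|\le\|Q^{1/2}u\|$. □

A closed set is *boundedly compact* if its intersection with every closed ball is compact.

**Theorem 3.11** *Let $H$ be separable, $C=H$ and $0<\theta<1$. Let $F$ be a closed convex set whose boundary contains a closed convex set that is not boundedly compact, and let $S=P_F$. Then no method, even a randomized one, converges weakly to a common solution for every $A\in\mathcal A$ with $F\cap\Gamma\ne\emptyset$.*

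*Proof* Suppose that such a method exists. Let $G$ be the given subset of the boundary. It contains a weakly convergent sequence that stays away from its limit. Translating, shortening the vectors by convexity, and rescaling, we may assume that $G$ contains $0$ and unit vectors $f_m\rightharpoonup0$. Put
$$t_k:=\frac{2^{-k}}{100},\qquad\gamma_k:=\frac{2^{-k}\theta}{30},\qquad\delta_k:=\frac{\gamma_{k+1}t_{k+1}}8 .$$
Choose $s\in(0,1/4)$ such that no sum of $sf_1$ and a finite rational combination of the $f_m$ is an atom of $\mu$. This excludes only countably many values of $s$.

We construct points $a_k,b_k$, and points $a_k',b_k'$ within $\delta_k$ of them. We also construct an operator $A_k\in\mathcal A_0$ whose zero set is the line $\Gamma_k$ through $a_k'$ and $b_k'$, and a compact set $E_k$ disjoint from $\Gamma_k$. Initially,
$$a_0=a_0':=sf_1,\qquad b_0=b_0':=(s+\tfrac12)f_1,\qquad A_0:=I-P_{\Gamma_0},\qquad E_0:=\emptyset .$$
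The updates will have the form $a_k=a_{k-1}+t_kf_m$ and $b_k=b_{k-1}+t_kf_{m'}$. Thus $a_k$ and $b_k$ lie in $G$ and are not atoms of $\mu$. With $\phi(x):=\langle x,f_1\rangle-s$, we have
$$|\phi(a_k')|\le\tfrac1{50},\qquad|\phi(b_k')-\tfrac12|\le\tfrac1{50}.\tag{3.11}$$

**Step 1: the next operator.** Let $k$ be odd. Apply Lemma 3.10 to $A_{k-1}$, $E_{k-1}$ and $\gamma_k$. For a large $m$ put
$$a_k=a_k':=a_{k-1}+t_kf_m,\qquad u:=(a_k'-a_{k-1}')/t_k .$$
Since $\|u-f_m\|\le\gamma_k/8$, we obtain an operator $A'$ that vanishes at $a_k'$ and $b_{k-1}'$ and has no zero in $E_{k-1}$.

Take $m'$ large enough for Lemma 3.10 to apply to $A'$, and put $b_k:=b_{k-1}+t_kf_{m'}$. The point $\frac23a_k+\frac13b_k$ lies on the boundary of $F$. Therefore the open set
$$\{b:\|b-b_k\|<\delta_k,\ \tfrac23a_k+\tfrac13b\notin F\}$$
is nonempty. Its points determine uncountably many lines through $a_k$, and $a_k$ is not an atom. We can thus choose $b_k'$ in this set with $\mu(\Gamma_k)=0$.

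The vector $(b_k'-b_{k-1}')/t_k$ is within $\gamma_k/4$ of $f_{m'}$. Lemma 3.10 gives $A''\in\mathcal A_0$ that vanishes at $a_k'$ and $b_k'$, hence on $\Gamma_k$. Put
$$A_k:=(1-\lambda)A''+\lambda(I-P_{\Gamma_k}),$$
with $\lambda\in(0,1)$ so small that $\|A_kx-A''x\|\le\gamma_k\|A''x\|$ on $E_{k-1}$. Then $A_k\in\mathcal A_0$ has zero set exactly $\Gamma_k$.

By construction, $a_k\in F\cap\Gamma_k$ and $\frac23a_k+\frac13b_k'\notin F$. Convexity and (3.11) imply that $\phi<1/5$ on $F\cap\Gamma_k$. For even $k$ we exchange the roles of $a$ and $b$. Then $b_k\in F\cap\Gamma_k$, and $\phi>3/10$ on this set.

**Step 2: the next oracle.** Stage $k$ makes three changes of relative size at most $\gamma_k$ on $E_{k-1}$. Since $\sum3\gamma_k=\theta/10$,
$$\|A_kx-A_jx\|\le(e^{\theta/10}-1)\|A_jx\|\le\tfrac\theta4\|A_jx\|\qquad(x\in E_j,\ j\le k).\tag{3.12}$$
In particular, $E_{k-1}$ does not meet $\Gamma_k$.

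Let $\tilde A_k$ equal $\tilde A_{k-1}$ on $E_{k-1}$ and $0$ on $\Gamma_k$. At any other $x$, let $\tilde A_kx$ be the first element of $\mathcal Q$ within $\frac\theta4\|A_kx\|$ of $A_kx$. For $x\in E_j\setminus E_{j-1}$ with $j<k$, (3.12) gives
$$\|\tilde A_kx-A_kx\|\le\tfrac\theta2\|A_jx\|\le\theta\|A_kx\|.\tag{3.13}$$
So $\tilde A_k$ is an oracle for $A_k$, and with it the method converges weakly to a point of $F\cap\Gamma_k$.

Apply Lemma 3.8 with $Z=\Gamma_k$. We obtain $N_k\ge k$ and a compact set $E_k\supset E_{k-1}$, disjoint from $\Gamma_k$, such that with probability at least $1-2^{-k}$,
$$\phi(x_{N_k})<\tfrac15\quad(k\text{ odd}),\qquad\phi(x_{N_k})>\tfrac3{10}\quad(k\text{ even})\tag{3.14}$$
for every answer map that agrees with $\tilde A_k$ on $E_k$.

**Step 3: the limit.** Write $A_kx=Q_k(x-a_k')$. The points $a_k'$ converge to some $a\in G$. A subsequence of $\{Q_k\}$ converges in the weak operator topology to a self-adjoint $Q$ with $0\le Q\le I$. Put $Ax:=Q(x-a)$. Then $A\in\mathcal A$, and $a$ is a common solution.

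By weak lower semicontinuity of the norm, (3.12) holds with $A$ in place of $A_k$. Let $\tilde A$ equal $\tilde A_k$ on each $E_k$ and $A$ elsewhere. As in (3.13), $\tilde A$ is an oracle for $A$. By the Borel–Cantelli lemma, its run almost surely satisfies (3.14) for all large $k$. Hence $\{x_n\}$ does not converge weakly, a contradiction. □

The boundary of a half-space is a hyperplane, so Theorem 1.2(iii) follows. For sets without interior we obtain a complete answer.

**Corollary 3.12** *Let $H$ be separable, $C=H$ and $0<\theta<1/\sqrt2$. Let $F$ be nonempty, closed and convex with empty interior, and let $S=P_F$. For methods that may depend on $F$, the following are equivalent:*

(a) *some method converges strongly to a common solution for every continuous monotone $A$ that has one;*

(b) *some method converges weakly to a common solution for every $A\in\mathcal A$ that has one;*

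(c) *$F$ is boundedly compact.*

*Proof* Clearly (a) implies (b). Since $F$ equals its boundary, (b) implies (c) by Theorem 3.11. A boundedly compact set is a countable union of compact sets, so (c) implies (a) by Theorem 3.5 and Remark 3.6. □

*Remark 3.13* In Theorem 3.4 one cannot replace $\operatorname{res}(x)$ in (1.2) by $\|Ax\|$, even if $A$ has a zero in $C$. For $A\in\mathcal A$ with a zero in $F$, the solutions of VI$(A,F)$ are exactly the zeros of $A$ in $F$. Such a version of Theorem 3.4, with $\theta>0$ and $C=F$, would contradict Theorem 3.11.

## 4 Examples

**Example 4.1** Let $H=C=L^2([0,1])$. Theorem 3.11 applies when $F$ is the half-space
$$\Big\{x:\int_0^1(t^2+1)x(t)\,dt\le1\Big\},$$
which serves as the feasible set in the experiments of [15]. It also applies to the cone of nonnegative functions and to the order interval $\{x:0\le x\le1\}$. These two sets have empty interior and are not boundedly compact.

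Qualitative regularity of the solution changes the outcome. Suppose that $z=P_{F(S)\cap\Gamma}x_1$ belongs to a Sobolev space $H^s(0,1)$ for some unknown $s>0$. Then $z$ lies in one of the compact sets $\{x:\|x\|_{H^{1/j}}\le j\}$. With the nets of Remark 3.6, Algorithm 3.4 converges strongly to $z$ for every continuous monotone $A$ and every $\theta<1/\sqrt2$.

**Example 4.2** The nets used in finite dimension have exponential size. For deterministic methods an exponential cost cannot be avoided.

Let $0<\theta<1$, $H=C=\mathbb R\times\mathbb R^d$, and let $S$ be the projection onto $\{(t,y):t\ge1\}$. For $\xi\in\{\pm d^{-1/2}\}^d$ put
$$u:=\big(\theta/4,\ \sqrt{1-\theta^2/16}\;\xi\big),\qquad Ax:=x-\langle x,u\rangle u .$$
Then $4u/\theta$ is a common solution, and its norm does not depend on $d$.

Run a deterministic method for $N$ queries, answering $g=x$ at each query $x$, and suppose that $2(N+1)<\exp(\theta^2d/32)$. By Hoeffding's inequality and a union bound, some $\xi$ satisfies $|\langle x,(0,\xi)\rangle|\le\theta\|x\|/4$ at all $N$ queries and at the output.

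At these points $|\langle x,u\rangle|\le\theta\|x\|/2$ and $\|Ax\|\ge\|x\|/2$. The answers therefore satisfy (1.2). The output has $\|x-Sx\|\ge1/2$ if $\|x\|\le1/2$, and $\|Ax\|\ge1/4$ otherwise.

## 5 Final remarks

For uniformly continuous monotone variational inequalities in dimension at least two, the admissible relative error levels are exactly $[0,1/\sqrt2)$. The constant has a geometric meaning. Below it, two nonzero vectors that can produce the same answer form an acute angle, and this underlies Lemma 3.1. At $1/\sqrt2$, two orthogonal vectors of equal length can produce the same answer, which is what (3.9) exploits. A fixed point constraint leaves the threshold unchanged in finite dimension and lowers it to zero in separable infinite dimension.

The impossibility theorems concern convergence of the iterates, and do not exclude finding points with small residual. Our algorithms were designed to reach the threshold. We have not optimized their cost and make no claim of practical efficiency. We leave open the characterization of the sets $F$ with nonempty interior for which the common solution problem tolerates a positive error level.
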